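# A Sharp Rank Estimate for Simple Non-Parametric Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SimpleNPKL algorithms of Zhuang, Tsang and Hoi learn an $N\times N$ kernel from $m$ pairwise constraints under the penalty $\frac Gp\operatorname{tr}\mathbf K^p$. Each iteration computes as many eigenvectors as the current kernel has rank, and this number is estimated by the Barvinok–Pataki bound $\sqrt{2m}$. We ask what becomes of that bound under the penalty. In the worst case it fails: the rank can equal $m$ for every $G>0$. After a single Gaussian perturbation of the cost of size $\sigma$, however, with high probability every iterate has rank $O(\sqrt{m\log N}+\rho)$, where

$$\rho=N\left(\frac G\sigma\Big(\frac{\operatorname{tr}\mathbf K}{N}\Big)^{p-1}\right)^{3/(3p-1)}.$$

This holds for arbitrary data and arbitrary dual variables. Both $\sqrt m$ and $\rho$ are necessary. When either dominates by a power of $N$ the logarithm disappears, and we determine the best constant in front of each. The main tool is an optimal repulsion estimate for the largest eigenvalues of an arbitrary symmetric matrix with Gaussian noise.

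**Keywords:** non-parametric kernel learning, semi-definite programming, Barvinok–Pataki bound, smoothed analysis, level repulsion

## 1. Introduction

*Non-Parametric Kernel Learning* (NPKL) fits a positive semi-definite matrix to must-link and cannot-link constraints by Semi-Definite Programming (SDP) (Hoi et al., 2007). Zhuang et al. (2011) observed that the regularizer $\operatorname{tr}\mathbf K^p$ makes the kernel an explicit function of the dual variables: it is a power of the positive part of a symmetric matrix. Their SimpleNPKL algorithms therefore need only the eigenvectors that belong to positive eigenvalues.

The saving depends on how many such eigenvectors there are. In their Section 4.3.3, Zhuang et al. suggest estimating this number $r$ from the inequality $\binom{r+1}2\le m$ for linear SDP. That inequality concerns extreme points, and a strictly convex penalty moves the solution away from the extreme points. The term that provides the closed form thus removes the justification for the rank estimate. This leads to our question: *what replaces the Barvinok–Pataki bound when an SDP is regularized by $\operatorname{tr}\mathbf K^p$?*

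Our contributions are as follows.

1. We show that the worst-case rank of the SimpleNPKL solution is exactly $m$, however weak the penalty (Proposition 1).

2. We prove that Gaussian noise of unit size spreads the $r$ largest eigenvalues of any symmetric matrix over a width of order at least $(r/N)^{2/3}$. Both this scale and the exponent of the failure probability are optimal (Theorem 2). The earlier estimates for arbitrary matrices give the width $r/N$.

3. We prove the rank bound of the abstract for all dual variables at once, with no bound on their size (Theorem 5). We show that its two terms and their leading constants are attained (Proposition 6).

4. For $p=2$ we give a version of the Barvinok–Pataki inequality with small explicit constants (Proposition 7). We also show that any trace-normalized NPKL problem can be approximated to any accuracy with $O(\sqrt{m\log N}+N^{2/5})$ eigenvectors per iteration (Corollary 8).

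Section 2 reviews related work and Section 3 sets up the problem. Section 4 proves the main results. Section 5 treats implementation issues, Section 6 gives applications, and Section 7 concludes.

## 2. Background Review and Related Work

### 2.1 Notations

Matrices are real, symmetric and written in bold. We use the following notation.

- $\lambda_1(\mathbf A)\ge\dots\ge\lambda_N(\mathbf A)$ are the eigenvalues of $\mathbf A$, $\|\mathbf A\|$ is its spectral norm, and $\mathbf A_+$ is its positive part.
- $\mathbf W$ is drawn from the Gaussian Orthogonal Ensemble (GOE) with density proportional to $\exp(-N\operatorname{tr}\mathbf W^2)$. Its limiting spectrum is $[-1,1]$.
- $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$, $\ \delta_r=(r/N)^{2/3}$, and $\Lambda_r=\binom{r+1}2-1$. For $r\ge2$ we have $\Lambda_r\ge r^2/2$.
- $p>1$ is fixed, $s=1/(p-1)$, $N\ge2$ and $m\ge1$.

We also need the constants

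$$a=\tfrac12\Big(\frac{3\pi}2\Big)^{2/3},\qquad J_p=\int_0^1(1-v^{2/3})^s\,dv,\qquad \kappa_p=\big(aJ_p^{\,p-1}\big)^{-3/(3p-1)}.$$

For example, $\kappa_2=(5/(2a))^{3/5}\approx1.41$.

### 2.2 Rank of SDP Solutions

The extreme points of an SDP with $m$ linear constraints satisfy $\binom{r+1}2\le m$ (Barvinok, 1995; Pataki, 1998). The work closest to ours is the smoothed analysis of low-rank factorizations by Bhojanapalli et al. (2018), Pumir et al. (2018) and Cifuentes and Moitra (2022). They perturb the cost and show that no dual slack matrix has many very small eigenvalues. We borrow from the first two papers the plan of combining an eigenvalue estimate with a covering of the dual variables. All three require a bound on the dual variables, and none treats a spectral penalty.

Random perturbation is used to smooth SDPs by d'Aspremont and El Karoui (2014). Garber (2021) and Garber and Kaplan (2024) prove that Euclidean projections have low rank near a solution that satisfies a complementarity condition.

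Sharper results are known when the data are pure noise. Scholten and Blume-Kohout (2018) study the projection of a Gaussian matrix onto the positive semi-definite matrices of fixed trace by truncating the semicircle law. Esfandiari and Hajiaghayi (2026) show that the unregularized SDP over correlation matrices with a GOE cost has rank of order $N^{2/5}$. Our constant $\kappa_p$ comes from the kind of truncation used in both papers. What is new is that the pure-noise value bounds the rank for every cost and every constraint set, once it dominates $\sqrt m$.

### 2.3 Eigenvalues under Gaussian Perturbation

For arbitrary $\mathbf M$, Aizenman et al. (2017) and Nguyen (2018) bound the probability that $r$ eigenvalues of $\mathbf M+\mathbf W$ fall in an interval much shorter than $r/N$. Mangoubi and Vishnoi (2023, 2025) bound single gaps on the scale $1/N$. In our argument, estimates on this scale would give the exponent $1/p$ instead of the sharp $3/(3p-1)$. Edge universality gives the scale $N^{-2/3}$ under regularity assumptions on $\mathbf M$ (Lee and Schnelli, 2015; Landon and Yau, 2017), which the matrices generated by SimpleNPKL need not satisfy.

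We use five published facts.

**(F1)** $\mathbb E\lambda_1(\mathbf W)\le1$ and $\mathbb P(\|\mathbf W\|>2)\le2e^{-N}$ (Davidson and Szarek, 2001, Theorem II.11).

**(F2)** For every $\mathbf M$, the spectra of $\mathbf M+\mathbf W$ and of $\mathbf W$ can be coupled so that every gap $\lambda_i-\lambda_{i+1}$ of the first is at least the corresponding gap of the second. This is Lemma 2.3 of Mangoubi and Vishnoi (2023), applied to real Dyson Brownian motions started at $\lambda(\mathbf M)$ and at $0$.

**(F3)** Fix $\theta,V>0$ and let $N^\theta\le r=o(N)$. By eigenvalue rigidity (Erdős et al., 2012, Theorem 2.2),

$$\max_{i\le Vr}\left|\frac{1-\lambda_i(\mathbf W)}{\delta_r}-a\Big(\frac ir\Big)^{2/3}\right|\to0\quad\text{in probability.}$$

**(F4)** If nonnegative measurable functions on $\mathbb R^N$ satisfy $h(\frac{x+y}2)^2\ge f(x)g(y)$ for all $x,y$, then $(\int h)^2\ge\int f\int g$ (Prékopa, 1971).

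**(F5)** Any $n$ real polynomials of degree at most $D$ in $k$ variables take at most $(8eDn)^k$ sign patterns in $\{-,0,+\}^n$ (Warren, 1968; Goldberg and Jerrum, 1995).

## 3. A Framework of Perturbed Kernel Learning from Pairwise Constraints

### 3.1 Formulation

Let $\mathbf L$ be the normalized Laplacian of a similarity matrix $\mathbf S$. If the $l$th constraint concerns the pair $(i,j)$, put $\mathbf T_l=\pm\frac12(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$, with the plus sign for a must-link. Given a convex loss $\ell:\mathbb R\to\mathbb R$ and $C,G>0$, consider

$$\min_{\mathbf K\succeq\mathbf 0}\ \operatorname{tr}\big((\mathbf L-\sigma\mathbf W)\mathbf K\big)+C\sum_{l=1}^m\ell(\operatorname{tr}\mathbf T_l\mathbf K)+\frac Gp\operatorname{tr}\mathbf K^p, \tag{1}$$

optionally with the normalization $\operatorname{tr}\mathbf K=\Theta$. The case $\sigma=0$ is SimpleNPKL. The objective is strictly convex and coercive, so it has a unique minimizer $\mathbf K^*$.

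### 3.2 Closed-Form Kernels

By the optimality conditions and Proposition 2 of Zhuang et al. (2011), $\mathbf K^*$ has the form

$$\mathbf K=\Big(\frac1G(\mathbf M+\sigma\mathbf W-\nu\mathbf I)_+\Big)^s,\qquad \mathbf M\in\mathcal M=\Big\{\sum_l\alpha_l\mathbf T_l-\mathbf L:\ \alpha\in\mathbb R^m\Big\}, \tag{2}$$

where $\nu=0$ if the trace is not normalized. We call any matrix (2), with any $\alpha\in\mathbb R^m$, $\nu\in\mathbb R$ and $G>0$, a *closed-form kernel*. Every iterate of SimpleNPKL is one. This includes the variant with the constraint $\operatorname{tr}\mathbf K^p\le B$, in which $G$ changes between iterations.

For $\sigma>0$ we attach to the representation (2) the number

$$\rho(\mathbf K)=N\left(\frac G\sigma\Big(\frac{\operatorname{tr}\mathbf K}N\Big)^{p-1}\right)^{3/(3p-1)}.$$

For $\mathbf K\ne\mathbf 0$ it is the solution $\rho$ of

$$G\,(\operatorname{tr}\mathbf K/\rho)^{p-1}=\sigma\delta_\rho. \tag{3}$$

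The left side is the marginal penalty when the trace is shared among $\rho$ directions. The right side is, up to a constant, the width of the top $\rho$ eigenvalues of the noise.

## 4. The Rank of SimpleNPKL Kernels

We first show that a perturbation is needed. We then prove an eigenvalue estimate for one matrix $\mathbf M$, extend it to all of $\mathcal M$, and show that the resulting rank bound is tight.

### 4.1 Rank without Perturbation

**Proposition 1** *Let $\sigma=0$, with no trace normalization. Then $\operatorname{rank}\mathbf K^*\le m$. There is an instance with $N=2m$ in which equality holds for all $p>1$ and $C,G>0$, for the linear, hinge, square hinge and square losses. Equality also holds there if the penalty is replaced by $\operatorname{tr}\mathbf K^p\le B$ with $0<B\le N$.*

**Proof** The number of positive eigenvalues is subadditive. Each $\alpha_l\mathbf T_l$ has at most one and $-\mathbf L$ has none, so (2) gives the upper bound.

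Let $\mathbf S$ be the adjacency matrix of a perfect matching, so that $\mathbf L=\mathbf I-\mathbf S$, and make each matched pair a must-link. The objective is invariant under permuting the pairs, and under changing the signs of both coordinates of one pair. By uniqueness, $\mathbf K^*$ is block diagonal with $m$ equal blocks. Along $\mathbf K=\epsilon(\mathbf I+\mathbf S)$ the Laplacian term vanishes, the loss decreases at first order, and the penalty is $O(\epsilon^p)$. Hence $\mathbf K^*\ne\mathbf 0$, and its rank is at least $m$.

By Slater's condition, a solution of the constrained variant solves (1) for some $G\ge0$. Suppose $G=0$. For the linear loss, (1) is then unbounded. For the other losses its minimum is $0$, which forces $K_{ij}\ge1$ on each matched pair. The quadratic form of $\mathbf K$ is then at least $2$ on each of the $m$ orthonormal vectors $(\mathbf e_i+\mathbf e_j)/\sqrt2$, so $\operatorname{tr}\mathbf K^p\ge2^pm>B$. Thus $G>0$. ■

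The solution depends continuously on the cost, and rank is lower semicontinuous. The rank is therefore at least $m$ on an open set of costs. So it does not help to assume a generic cost, and any valid estimate must involve the size of the perturbation.

### 4.2 Eigenvalue Repulsion at the Edge

**Theorem 2** *Let $\mathbf M$ be any symmetric matrix, let $2\le r\le N$, and write $\lambda_i=\lambda_i(\mathbf M+\mathbf W)$. For all $t_1,\dots,t_{r-1}>0$,*

$$\mathbb P\big(\lambda_i-\lambda_r\le t_i\delta_r\text{ for all }i<r\big)\le\prod_{i=1}^{r-1}(c_0t_i)^{r-i+1},\qquad c_0=4e^8.$$

*In particular, $\mathbb P\big(\lambda_1-\lambda_r\le t(r/N)^{2/3}\big)\le(c_0t)^{\Lambda_r}$.*

**Proof** By (F2) we may take $\mathbf M=\mathbf 0$. The ordered eigenvalues of $\sqrt{2N}\,\mathbf W$ have density $Z^{-1}\Delta(\lambda)e^{-|\lambda|^2/2}$. Write them as

$$x+y_1>\dots>x+y_r>\mu_1>\dots>\mu_{N-r},\qquad y_r=0,$$

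and put $\phi(x)=-x^2/2+\sum_j\log(x-\mu_j)$. Then $(y_1,\dots,y_{r-1})$ has density $\Delta(y)F(y)/Z$, where $y=(y_1,\dots,y_r)$ and

$$F(y)=\int_{x>\mu_1>\dots>\mu_{N-r}}\exp\Big(\sum_{i=1}^r\phi(x+y_i)\Big)\Delta(\mu)e^{-|\mu|^2/2}\,dx\,d\mu.$$

Since $\phi$ is concave, $\sum_i\phi(x+y_i)\le r\phi(x+\bar y)$, where $\bar y\ge0$ is the mean of $y$. Shifting $x$ gives

$$F(y)\le F(0). \tag{4}$$

Put $d=\sqrt{2N}\,\delta_r$. We shall reverse (4), up to a factor $e^{O(r^2)}$, whenever $y_1\le d$.

*Step 1: integration by parts.* We use the method of loop equations (Johansson, 1998), applied to the configuration in which the top $r$ eigenvalues coincide. Let $\pi$ be the probability density proportional to the integrand of $F(0)$. Expectations in Steps 1 and 2 refer to $\pi$. For $u>0$ put

$$z_j=x-\mu_j,\qquad H=\sum_j\frac1{z_j},\qquad f(z)=\frac1z-\frac1{z+u},\qquad h_u=\sum_jf(z_j).$$

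The functions $\partial_x\pi$, $\partial_x(h_u\pi)$ and $\sum_j\partial_{\mu_j}(f(z_j)\pi)$ have integral zero. Indeed, $\pi$ contains the factor $\Delta(\mu)\prod_jz_j^r$ with $r\ge2$, so all terms are integrable and there are no boundary contributions. The three identities are

$$\mathbb E(H-x)=0,\qquad \mathbb E\big[(x-H)h_u\big]=\frac1r\,\mathbb E\sum_jf'(z_j), \tag{5}$$

$$\mathbb E\Big[\sum_jf'(z_j)+\sum_j\Big(x-z_j+\frac r{z_j}\Big)f(z_j)+\sum_{j<k}\frac{f(z_j)-f(z_k)}{z_j-z_k}\Big]=0. \tag{6}$$

The divided difference of $f$ at $z,w$ is $\frac1{(z+u)(w+u)}-\frac1{zw}$. The last sum in (6) therefore equals

$$\tfrac12\Big((H-h_u)^2-H^2-\sum_jf'(z_j)\Big).$$

Substituting this and (5) into (6) gives

$$\frac12\mathbb Eh_u^2+\mathbb E\sum_j\Big[\frac{rf(z_j)}{z_j}+\Big(\frac12+\frac1r\Big)f'(z_j)\Big]=\mathbb E\sum_j\frac u{z_j+u}.$$

Each bracket is nonnegative, because $r\ge2$ and $f'(z)=-f(z)\big(\frac1z+\frac1{z+u}\big)\ge-2f(z)/z$. Hence $\mathbb Eh_u^2\le2\min\{N,\,u\,\mathbb EH\}$. As $u\to\infty$, $h_u$ increases to $H$, so $\mathbb EH\le\sqrt{2N}$. We conclude that

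$$\mathbb Eh_u\le\big(2u\sqrt{2N}\big)^{1/2}. \tag{7}$$

*Step 2: a lower bound on $F$.* We have $\phi'(x+u)=(H-x)-u-h_u$. By (5) and (7), for $0\le y_i\le d$,

$$\mathbb E\big[\phi(x+y_i)-\phi(x)\big]\ge-\frac{d^2}2-\frac23\big(2\sqrt{2N}\big)^{1/2}d^{3/2}=-N\delta_r^2-\frac{4\sqrt2}3\,r\ge-3r.$$

Jensen's inequality now gives, for $y_1\le d$,

$$\frac{F(y)}{F(0)}=\mathbb E\exp\sum_{i<r}\big[\phi(x+y_i)-\phi(x)\big]\ge e^{-3r(r-1)}\ge e^{-6\Lambda_r}. \tag{8}$$

*Step 3: normalization.* Consider the box on which $r-i\le ry_i/d\le r-i+\frac12$ for all $i<r$. There $y_1\le d$ and $y_i-y_j\ge(j-i)d/(2r)$ for $i<j\le r$. The integral of $\Delta(y)$ over the box is thus at least

$$\prod_{k=2}^r(k-1)!\Big(\frac d{2r}\Big)^k\ge\prod_{k=2}^r\Big(\frac{dk}{4er}\Big)^k\ge\Big(\frac d{4e^2}\Big)^{\Lambda_r}.$$

Here we used $(k-1)!\ge(k/2e)^k$ and $(k/r)^k\ge e^{-r/e}$. The box has probability at most one, so (8) gives $F(0)/Z\le(c_0/d)^{\Lambda_r}$. By (4), the density of $y$ is everywhere at most $(c_0/d)^{\Lambda_r}\prod_{i<r}y_i^{r-i}$. Integrating over $0\le y_i\le t_id$ proves the theorem. ■

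For $\mathbf M=\mathbf 0$, (F3) shows that the scale $\delta_r$ is optimal. The exponent $\Lambda_r$ is also optimal: $F$ is continuous and positive at $0$, so the probability has exact order $t^{\Lambda_r}$ as $t\to0$. For large $r$ we can identify the constant in the scale.

**Lemma 3** *Fix $\theta>0$ and $v,\xi\in(0,1)$, and let $N^\theta\le r=o(N)$. There is $\gamma>0$ such that, for all large $N$ and all $\mathbf M$, the eigenvalues of $\mathbf M+\mathbf W$ satisfy*

$$\mathbb P\big(\lambda_{\lceil vr\rceil}-\lambda_r\le\xi a(1-v^{2/3})\delta_r\big)\le e^{-\gamma r^2}.$$

**Proof** By (F2) take $\mathbf M=\mathbf 0$. Let $\mathcal A$ be the event in question and put $d=\xi a(1-v^{2/3})\delta_r$. Choose a small $w>0$ and $\zeta\in(0,1)$ with

$$\xi(1-v^{2/3})<\zeta\big((1-w)^{2/3}-(v+w)^{2/3}\big).$$

By (F3), the event $\mathcal B=\{\lambda_{\lceil(v+w)r\rceil}-\lambda_{\lfloor(1-w)r\rfloor}\ge d/\zeta\}$ has probability tending to one.

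Take ordered spectra $\lambda\in\mathcal A$ and $\mu\in\mathcal B$. If $\lceil vr\rceil\le i\le\lceil(v+w)r\rceil$ and $\lfloor(1-w)r\rfloor\le j\le r$, then $\lambda_i-\lambda_j\le d\le\zeta(\mu_i-\mu_j)$. There are at least $w^2r^2$ such pairs. For each of them, the arithmetic mean of the two differences is at least $\omega=(1+\zeta)/(2\sqrt\zeta)>1$ times their geometric mean.

All other factors of the eigenvalue density $\varpi$ are log-concave on the ordered cone. Hence

$$\varpi\Big(\frac{\lambda+\mu}2\Big)^2\ge\omega^{2w^2r^2}\varpi(\lambda)\varpi(\mu).$$

Now (F4) gives $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le\omega^{-2w^2r^2}$. ■

### 4.3 Covering the Dual Variables

The dual variables depend on $\mathbf W$, so we need these estimates on all of $\mathcal M$ at once. This set is unbounded, but the top of the spectrum depends stably on a resolvent, and the resolvents form a bounded set.

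**Lemma 4** *Let $0<\epsilon\le1\le U$. There is a deterministic set $\mathcal N$ of at most $(10^6N^4U^2/\epsilon)^{m+1}$ matrices such that each $\mathbf M\in\mathcal M$ has a representative $\hat{\mathbf M}\in\mathcal N$ with the following property. If $\|\mathbf W\|\le2$ and $\lambda_1(\mathbf M+\mathbf W)-\lambda_r(\mathbf M+\mathbf W)\le U$, then for every $i<r$ the values of $\lambda_i-\lambda_r$ at $\mathbf M+\mathbf W$ and at $\hat{\mathbf M}+\mathbf W$ differ by at most $\epsilon$.*

**Proof** Put $\eta=\epsilon/(3600U^2)$. The matrices $\mathbf Z=\beta\mathbf I-\mathbf M$ depend affinely on $(\alpha,\beta)\in\mathbb R^{m+1}$. Consider the polynomials

$$[\operatorname{adj}\mathbf Z]_{ij}-\tau\det\mathbf Z,\qquad 1\le i,j\le N,\quad\tau\in(\eta/N)\mathbb Z\cap[-1,1].$$

There are at most $3N^3/\eta$ of them, each of degree at most $N$. For each sign pattern realized by some $\mathbf Z\succeq\mathbf I$, choose one such matrix $\hat{\mathbf Z}$ and put $-\hat{\mathbf Z}$ in $\mathcal N$. The bound on $|\mathcal N|$ follows from (F5).

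Given $\mathbf M$, take $\beta=1+\lambda_1(\mathbf M)$, and let $\hat{\mathbf Z}$ have the sign pattern of $\mathbf Z$. The entries of $\mathbf Z^{-1}$ and $\hat{\mathbf Z}^{-1}$ lie in $[-1,1]$ and differ by at most $\eta/N$. Thus $\|\mathbf Z^{-1}-\hat{\mathbf Z}^{-1}\|\le\eta$.

Let $\mathbf V=2\mathbf I-\mathbf W$, so that $\mathbf 0\preceq\mathbf V\preceq4\mathbf I$, and put $\mathbf Y=\mathbf Z+\mathbf V$ and $\hat{\mathbf Y}=\hat{\mathbf Z}+\mathbf V$. Then

$$\mathbf Y^{-1}-\hat{\mathbf Y}^{-1}=(\mathbf I-\mathbf Y^{-1}\mathbf V)(\mathbf Z^{-1}-\hat{\mathbf Z}^{-1})(\mathbf I-\mathbf V\hat{\mathbf Y}^{-1})$$

has norm at most $25\eta$. Let $u_i$ and $\hat u_i$ be the eigenvalues of $\mathbf Y$ and $\hat{\mathbf Y}$ in increasing order. Weyl's inequality gives $|1/u_i-1/\hat u_i|\le25\eta\le1/(12U)$.

For $i\le r$ we have $u_i\le u_1+U\le6U$. Hence $\hat u_i\le12U$ and $|u_i-\hat u_i|\le72U^2\cdot25\eta=\epsilon/2$. The two values to be compared are $u_r-u_i$ and $\hat u_r-\hat u_i$. ■

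### 4.4 Rank with Perturbation

We can now prove the main result.

**Theorem 5** *Let $\mathbf L,\mathbf T_1,\dots,\mathbf T_m$ be arbitrary deterministic symmetric matrices and let $\sigma>0$. There is a constant $c$, depending only on $p$, for which the following hold.*

*(a) With probability at least $1-2e^{-N}-N^{-m}$, we have $\|\mathbf W\|\le2$ and every closed-form kernel satisfies*

$$\operatorname{rank}\mathbf K\le c\max\big\{\sqrt{m\log N},\ \rho(\mathbf K)\big\}.$$

*(b) Fix $\theta>0$. With probability tending to one as $N\to\infty$, every closed-form kernel with $\rho(\mathbf K)\le N^{-\theta}\sqrt m$ satisfies*

$$\operatorname{rank}\mathbf K\le\sqrt{2(m+1)(1+c/\theta)}.$$

*(c) Fix $\theta>0$ and $\kappa>\kappa_p$, and let $\rho$ be a deterministic sequence with $N^\theta\sqrt m\le\rho=o(N)$. With probability tending to one, every closed-form kernel with $\rho(\mathbf K)\le\rho$ satisfies*

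$$\operatorname{rank}\mathbf K\le\kappa\rho.$$

**Proof** Dividing $\mathbf L$, $\alpha$, $\nu$ and $G$ by $\sigma$, we may assume $\sigma=1$. For $2\le r\le N$ write $y_i=\lambda_i(\mathbf M+\mathbf W)-\lambda_r(\mathbf M+\mathbf W)$.

Suppose that $\operatorname{rank}\mathbf K\ge r$ and $(\rho(\mathbf K)/r)^{p-1/3}\le t$. Then $\lambda_r(\mathbf M+\mathbf W)>\nu$. By (2), (3) and the identity $s(p-\frac13)=1+\frac{2s}3$,

$$\sum_{i<r}y_i^s\le G^s\operatorname{tr}\mathbf K=\rho(\mathbf K)\,\delta_{\rho(\mathbf K)}^s\le r(t\delta_r)^s.$$

It therefore suffices to bound the probability of the event

$$\mathcal E(r,t)=\Big\{\|\mathbf W\|\le2,\ \text{and some }\mathbf M\in\mathcal M\text{ has }\sum_{i<r}y_i^s\le r(t\delta_r)^s\Big\}.$$

Since the $y_i$ decrease, such an $\mathbf M$ satisfies

$$y_i\le t(r/i)^{p-1}\delta_r\qquad(i<r). \tag{9}$$

Let $t\le1$, and apply Lemma 4 with $U=N^{p-1}$ and $\epsilon=t\delta_r$. Then $|\mathcal N|\le(N^b/t)^{m+1}$ with $b=2p+23$. On $\mathcal E(r,t)$, some member of $\mathcal N$ satisfies (9) with $2t$ in place of $t$. Moreover,

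$$\sum_{i<r}(r-i+1)\log\frac ri\le r\log\frac{r^r}{r!}\le r(r-1)\le2\Lambda_r.$$

Theorem 2 and a union bound give

$$\mathbb P\big(\mathcal E(r,t)\big)\le(N^b/t)^{m+1}(c_1t)^{\Lambda_r},\qquad c_1=2c_0e^{2(p-1)}. \tag{10}$$

(a) Take $t=1/(ec_1)$. For $r_0\ge2$, the sum of (10) over $r\ge r_0$ is at most $2(ec_1N^b)^{m+1}e^{-r_0^2/2}$. This is at most $N^{-m}$ if $r_0=\lceil c\sqrt{m\log N}\rceil$ and $c$ is large. If $\|\mathbf W\|\le2$ and none of these events occurs, a kernel of rank $r\ge r_0$ has $r<(ec_1)^{3/(3p-1)}\rho(\mathbf K)$. Together with (F1), this proves (a).

(b) Put $\zeta=1+3b/\theta$, $r=\lceil\sqrt{2(m+1)\zeta}\rceil$ and $t=N^{-2\theta/3}$. We may assume $r\le N$. The kernels in question have $(\rho(\mathbf K)/r)^{p-1/3}\le t$, and $\Lambda_r\ge(m+1)\zeta$. For large $N$ we have $c_1t\le1$, so (10) is at most $(c_1^\zeta N^{-b})^{m+1}$, which tends to zero. This proves (b) for any $c\ge3b$.

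(c) Put $r=\lceil\kappa\rho\rceil$ and $t=\kappa^{-(p-1/3)}$. By the definition of $\kappa_p$ we have $t^s<a^sJ_p$, and in particular $t<2$. Choose an integer $k$ and $\xi\in(0,1)$ such that

$$(\xi^2a)^s\cdot\frac1k\sum_{l=1}^{k-1}\big(1-(l/k)^{2/3}\big)^s>t^s. \tag{11}$$

Apply Lemma 4 with $U=2N^{p-1}$ and $\epsilon=1/N=o(\delta_r)$. Then $|\mathcal N|=N^{O(m)}=e^{o(r^2)}$. By Lemma 3, with probability tending to one, every member of $\mathcal N$ satisfies

$$y_{\lceil lr/k\rceil}>\xi a\big(1-(l/k)^{2/3}\big)\delta_r\qquad(1\le l<k).$$

Suppose that in addition $\mathcal E(r,t)$ occurs, with witness $\mathbf M$. By (9), Lemma 4 applies to $\mathbf M$, so for large $N$ it satisfies the same inequalities with $\xi^2$ in place of $\xi$. The $l$th inequality also holds for each of the $r/k+O(1)$ indices $i$ with $\lceil(l-1)r/k\rceil<i\le\lceil lr/k\rceil$. Summing and using (11) gives $\sum_{i<r}y_i^s>r(t\delta_r)^s$ for large $N$, a contradiction. ■

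### 4.5 Tightness

One family of kernel learning problems attains both terms of the estimate.

**Proposition 6** *Let $2\le k<N$, and place cannot-links on all $m=\binom k2$ pairs among the first $k$ points. Consider (1) with $\mathbf S=\mathbf I$ (so $\mathbf L=\mathbf 0$), $\sigma=1$, the hinge loss, and $\operatorname{tr}\mathbf K=\Theta=N^3$.*

*(a) For every $G$ and all sufficiently large $C$, $\operatorname{rank}\mathbf K^*\ge\sqrt{2m}-1$ whenever $\|\mathbf W\|\le2$.*

*(b) Choose $G$ so that $\rho=\rho(\mathbf K^*)$ satisfies $N^\theta\sqrt m\le\rho=o(N)$ for a fixed $\theta>0$. Then, for any choice of $C$, $\operatorname{rank}\mathbf K^*/\rho\to\kappa_p$ in probability.*

**Proof** Let $\mathbf K_1\succeq\mathbf 0$ have order $N-k$ and trace $\Theta-2m$. Then $\mathbf K^\circ=(k\mathbf I_k-\mathbf 1\mathbf 1^\top)\oplus\mathbf K_1$ is feasible and has zero loss.

(a) The other terms of the objective are bounded on the feasible set. For large $C$ the total hinge loss of $\mathbf K^*$ is therefore less than one, so $K^*_{ij}<0$ for all $i<j\le k$. Any $k$ vectors with pairwise negative inner products span at least $k-1\ge\sqrt{2m}-1$ dimensions.

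(b) The upper bound is Theorem 5(c). For the lower bound, let $\mathbf W_1$ be the last principal block of $\mathbf W$ of order $N-k$. Since $k=o(\rho)$, Cauchy interlacing shows that (F3), on the scale $\rho$, also holds for $\mathbf W_1$. Take $\mathbf K_1=((\mathbf W_1-\nu\mathbf I)_+/G)^s$, with $\nu$ chosen to give the trace $\Theta-2m$.

By (3), $G^{-s}=\Theta/(\rho\delta_\rho^s)$. For fixed $\chi>0$, the threshold $1-a\chi^{2/3}\delta_\rho$ would therefore give the trace

$$(1+o(1))\,\Theta a^s\int_0^\chi(\chi^{2/3}-v^{2/3})^s\,dv=(1+o(1))\,\Theta\,(\chi/\kappa_p)^{1+2s/3}.$$

Here and below, $o(1)$ is meant in probability. By monotonicity, $\nu=1-(a\kappa_p^{2/3}+o(1))\delta_\rho$. Define

$$\Phi(\mathbf K)=\operatorname{tr}\big((\nu\mathbf I-\mathbf W)\mathbf K\big)+\frac Gp\operatorname{tr}\mathbf K^p,\qquad \Psi(\chi)=\frac{a^{s+1}}{s+1}\int_0^\chi(\kappa_p^{2/3}-v^{2/3})_+^{s+1}\,dv.$$

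Optimality gives $\Phi(\mathbf K^*)\le\Phi(\mathbf K^\circ)$. For real $\beta$, the minimum of $\frac Gpx^p-\beta x$ over $x\ge0$ is $-G^{-s}\beta_+^{s+1}/(s+1)$, attained at $x=(\beta_+/G)^s$. Since $G\le N^{-2(p-1)}$, the first block of $\mathbf K^\circ$ contributes $O(m+Gk^{p+1})=O(N^2)=o(\Theta\delta_\rho)$ to $\Phi$. Hence

$$\Phi(\mathbf K^\circ)=-\Theta\delta_\rho\big(\Psi(\kappa_p)+o(1)\big).$$

Now fix $\chi<\kappa_p$. By von Neumann's trace inequality, every $\mathbf K\succeq\mathbf 0$ of rank at most $\chi\rho$ satisfies

$$\Phi(\mathbf K)\ge-\frac{G^{-s}}{s+1}\sum_{i\le\chi\rho}(\lambda_i(\mathbf W)-\nu)_+^{s+1}=-\Theta\delta_\rho\big(\Psi(\chi)+o(1)\big).$$

As $\Psi(\chi)<\Psi(\kappa_p)$, we have $\operatorname{rank}\mathbf K^*>\chi\rho$ with probability tending to one. ■

Thus the exponent $3/(3p-1)$ and the constant $\kappa_p$ are exact, and so is the constant $\sqrt2$ approached in Theorem 5(b) as $\theta$ grows. For $\rho=o(N)$, the order of the worst-case rank is determined unless $\rho$ is within a factor $N^{o(1)}$ of $\sqrt m$. We do not know whether the logarithm is needed in that window.

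## 5. Implementation Issues

### 5.1 An Estimate with Small Constants

The constant in Theorem 5(a) is large. For the default value $p=2$, the next bound has a weaker dependence on $G$, but it has small constants and no logarithm. The proof uses Stein's identity to count the dimension of a face, an idea of Meyer and Woodroofe (2000).

**Proposition 7** *Let $p=2$ and $\sigma>0$, impose $\operatorname{tr}\mathbf K=\Theta$, and let $r=\operatorname{rank}\mathbf K^*$. Then*

$$\mathbb E\binom{r+1}2\le m+1+\frac{2NG\Theta}\sigma.$$

**Proof** Let $\psi$ be the sum of the Laplacian term, the loss term and the convex indicator of the feasible set. Then $\mathbf K^*=P(\mathbf Y)$, where $\mathbf Y=\sigma\mathbf W/G$ and $P$ is the proximal map of $\psi/G$ in the Frobenius norm. This map is Lipschitz and monotone.

Let $\mathcal V$ be the space of symmetric $\mathbf D$ whose range lies in that of $\mathbf K^*$ and which satisfy $\operatorname{tr}\mathbf D=\operatorname{tr}\mathbf T_l\mathbf D=0$ for all $l$. Then $\dim\mathcal V\ge\binom{r+1}2-m-1$.

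For $\mathbf D\in\mathcal V$, the function $\psi$ is affine along $\mathbf K^*+\tau\mathbf D$ for small $|\tau|$. So $\mathbf Y-\mathbf K^*$ remains a subgradient of $\psi/G$ there, and $P(\mathbf Y+\tau\mathbf D)=\mathbf K^*+\tau\mathbf D$. Wherever it exists, the Jacobian of $P$ is thus the identity on $\mathcal V$. Its quadratic form is nonnegative, so $\operatorname{div}P\ge\dim\mathcal V$ almost everywhere. Stein's identity and (F1) give

$$\mathbb E\operatorname{div}P(\mathbf Y)=\frac{2NG}\sigma\,\mathbb E\operatorname{tr}\mathbf W\mathbf K^*\le\frac{2NG\Theta}\sigma.\qquad■$$

### 5.2 Cost of the Perturbation

The matrix $\mathbf W$ is drawn once, since Theorem 5 allows the dual variables to depend on it. A truncation to $r$ eigenvectors can be certified at run time by checking that $\lambda_{r+1}(\mathbf M+\sigma\mathbf W)\le\nu$. However, $\mathbf W$ is dense, so a Lanczos step costs $O(N^2)$. Our results bound the number of eigenvectors and do not preserve the sparsity of $\mathbf L$.

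## 6. Applications of the Rank Estimate

### 6.1 NPKL on Worst-Case Data

The algorithm can add the noise itself, so no assumption on the data is needed. Consider the unregularized problem

$$\min\Big\{\operatorname{tr}\mathbf L\mathbf K+C\sum_l(1-\operatorname{tr}\mathbf T_l\mathbf K)_+\ :\ \mathbf K\succeq\mathbf 0,\ \operatorname{tr}\mathbf K=\Theta\Big\}. \tag{12}$$

**Corollary 8** *Given $\epsilon>0$, take $p=2$, $\sigma=\epsilon$ and $G=\epsilon/\Theta$ in (1), with the hinge loss and $\operatorname{tr}\mathbf K=\Theta$. With probability at least $1-2e^{-N}-N^{-m}$, the objectives of (1) and (12) differ by at most $\frac52\epsilon\Theta$ on the feasible set, and every closed-form kernel with this $G$ and trace $\Theta$ has rank $O(\sqrt{m\log N}+N^{2/5})$. The implied constant is absolute.*

**Proof** On the event of Theorem 5(a), $|\sigma\operatorname{tr}\mathbf W\mathbf K|\le2\epsilon\Theta$ and $\frac G2\operatorname{tr}\mathbf K^2\le\frac12\epsilon\Theta$. Moreover, $\rho(\mathbf K)=N\cdot N^{-3/5}=N^{2/5}$. ■

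Any dual gradient method for (1) therefore runs exactly with this many eigenvectors per iteration. The number does not depend on the accuracy or on the starting point, and no complementarity condition is required. Without the noise, the instance of Proposition 1 needs at least $m$ eigenvectors already at $\alpha=0$.

### 6.2 Data Embedding and Correlation Matrices

Theorem 5 allows arbitrary symmetric $\mathbf L$ and $\mathbf T_l$. It thus covers the SimpleNPKL solver for colored maximum variance unfolding (Song et al., 2008). With $k$ neighbors per point there are at most $kN$ distance constraints, so with high probability all perturbed iterates have rank $O(\sqrt{kN\log N}+\rho(\mathbf K))$.

It also covers noise that is already in the data. Let $\mathbf Y=\mathbf Y_0+2\sqrt N\,\mathbf W$, where $\mathbf Y_0$ is any symmetric matrix, so that the off-diagonal noise has unit variance. The correlation matrix nearest to $\mathbf Y$ in the Frobenius norm has the form $(\mathbf Y+\operatorname{diag}\alpha)_+$ (Boyd and Xiao, 2005). This is a closed-form kernel with $p=2$, $G=1$, $m=N$ and $\rho=2^{-3/5}N^{7/10}$. Since $2^{-3/5}\kappa_2<1$, Theorem 5(c) shows that its rank is at most $N^{7/10}$ with probability tending to one, whatever $\mathbf Y_0$ is.

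## 7. Conclusion

We studied the rank of the kernels produced by SimpleNPKL. The Barvinok–Pataki estimate can fail under an arbitrarily weak penalty. After one Gaussian perturbation of the cost, it is replaced by the larger of two quantities: the classical term of order $\sqrt m$, and a term $\kappa_p\rho$ set by the edge of the semicircle law. The bound holds for all iterates, and both terms are attained. Two questions remain open: whether the logarithm can be removed when the two terms are comparable, and whether a perturbation with fast matrix-vector products can achieve the same rank.

## References

M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Communications in Contemporary Mathematics*, 19, 2017.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete and Computational Geometry*, 13, 1995.

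S. Bhojanapalli, N. Boumal, P. Jain, and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. In *COLT*, 2018.

S. Boyd and L. Xiao. Least-squares covariance matrix adjustment. *SIAM Journal on Matrix Analysis and Applications*, 27, 2005.

D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. In *NeurIPS*, 2022.

A. d'Aspremont and N. El Karoui. A stochastic smoothing algorithm for semidefinite programming. *SIAM Journal on Optimization*, 24, 2014.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics*, 229, 2012.

H. Esfandiari and M. Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601, 2026.

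D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. *SIAM Journal on Optimization*, 31, 2021.

D. Garber and A. Kaplan. Low-rank extragradient methods for scalable semidefinite optimization. arXiv:2402.09081, 2024.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

S. C. H. Hoi, R. Jin, and M. R. Lyu. Learning nonparametric kernel matrices from pairwise constraints. In *ICML*, 2007.

K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Mathematical Journal*, 91, 1998.

B. Landon and H.-T. Yau. Edge statistics of Dyson Brownian motion. arXiv:1712.03881, 2017.

J. O. Lee and K. Schnelli. Edge universality for deformed Wigner matrices. *Reviews in Mathematical Physics*, 27, 2015.

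O. Mangoubi and N. K. Vishnoi. Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. In *COLT*, 2023. arXiv:2306.16648.

O. Mangoubi and N. K. Vishnoi. Private low-rank approximation for covariance matrices, Dyson Brownian motion, and eigenvalue-gap bounds for Gaussian perturbations. arXiv:2502.07657, 2025.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28, 2000.

H. H. Nguyen. Random matrices: overcrowding estimates for the spectrum. *Journal of Functional Analysis*, 275, 2018.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23, 1998.

A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum*, 32, 1971.

T. Pumir, S. Jelassi, and N. Boumal. Smoothed analysis of the low-rank approach for smooth semidefinite programs. In *NeurIPS*, 2018.

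T. L. Scholten and R. Blume-Kohout. Behavior of the maximum likelihood in quantum state tomography. *New Journal of Physics*, 20, 2018.

L. Song, A. J. Smola, K. M. Borgwardt, and A. Gretton. Colored maximum variance unfolding. In *Advances in Neural Information Processing Systems 20*, 2008.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

J. Zhuang, I. W. Tsang, and S. C. H. Hoi. A family of simple non-parametric kernel learning algorithms. *Journal of Machine Learning Research*, 12:1313–1347, 2011.
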